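# Mean Effects Below a Detection Limit with an Arbitrary Bounded Link and an Unknown Error Law

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study a latent response that is the sum of a bounded regression function and an independent error, and that is recorded only above a fixed limit. The regression function need not be smooth, its arguments need not be observed, and the error law is unknown. We construct a confidence interval for the difference between the latent means of two groups. It is valid for every error law and every sample size. It shrinks to a point for all detection limits and all bounds on the regression function exactly when the upper tail of the error is not mean-periodic. Otherwise no method has this property, even with the law known. The length is at most $n^{-1/2+o(1)}$ for regularly varying tails and for Weibull-type tails of exponent greater than one, with no smoothness of the law. For normal errors we find the minimax rate $n^{-1/2}\,3^{(1+o(1))\log n/\log\log n}$, and the interval attains it without using normality. If the errors are symmetric and the regression function stays in a known interval above the limit, the latent mean itself has a distribution-free interval. Its optimal worst-case length under normal errors is $n^{-1/4+o(1)}$.

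*Key words and phrases:* Blind deconvolution, fixed censoring, mean-periodic function, minimax rate, Tobit model.

## 1. Introduction

Many instruments report a response only when it exceeds a known limit. In an HIV trial, for example, one wants the mean reduction in log viral load, but a good treatment moves much of that reduction below the limit of the assay. The data say how many responses lie there, not how far down they lie. Some model is needed to recover the mean effect.

The first models were linear with normal errors (Tobin, 1958). Powell (1984, 1986) and Honoré and Powell (1994) removed normality and kept linearity. Lewbel and Linton (2002) removed both, using errors independent of the covariates, and Chen, Dahl and Khan (2005) treated location-scale models. These nonparametric methods smooth over the covariates and deteriorate as the dimension grows. Huang, Li, Liang and Tang (2020) therefore imposed a single index. With a smooth link and symmetric errors, they estimate the index at the root-$n$ rate and the link up to an additive constant.

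All of these methods reach the latent scale by estimating the regression function. Higher-order orthogonal moments weaken the accuracy required of such a first step, but still ask for a polynomial rate (Mackey, Syrgkanis and Zadik, 2018; Bonhomme, Jochmans and Weidner, 2024; Bonhomme et al., 2026). Without censoring no first step is needed, since a difference of sample means estimates the mean effect however complicated the regression function is. To our knowledge, no counterpart of this estimator is available under fixed censoring.

In this paper we give one. From the model of Huang et al. (2020) we keep two features: the errors are independent of the covariates, and the link is bounded. We drop the index, all smoothness and all moment conditions. The results are as follows.

1. One interval covers the latent mean effect for every error law. If the upper tail of the error has all moments, its length is at most $n^{o(1)}$ times the minimax error with the law known and the range of the link slightly more than doubled (Theorem 1).
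2. We characterize the error laws for which uniformly consistent estimation is possible at every detection limit and every range. The interval succeeds for all of them (Theorem 2).
3. The rate is nearly parametric for Weibull-type tails of exponent greater than one and for regularly varying tails, at any fixed censoring proportion below one (Theorem 3).
4. For normal errors, root-$n$ estimation is impossible. We determine the excess factor, with the constant in its exponent. Knowing the law does not improve that constant (Theorem 4).
5. For the level of the link, knowing the law does matter. Under normal errors, an interval that relies only on symmetry loses a square root (Theorem 5).

Several tools are borrowed. The identity behind the interval is the cross-relation of blind channel identification (Xu et al., 1995), which we use on a half-line. Optimizing a functional over a confidence band follows, among others, Ignatiadis and Wager (2022), where the likelihood is known. The use of a modulus of continuity follows Donoho and Liu (1991), and moment matching follows Lepski, Nemirovski and Spokoiny (1999). Convolutions that vanish on a half-line were studied by Koosis (1957) and Ostrovskii (1985), and the uniqueness argument in Theorem 2 is of that classical kind. Daskalakis et al. (2021) extrapolate truncated densities under smoothness assumptions. The validity of our interval needs none.

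Section 2 describes the model and the procedures. Section 3 states their properties, and Section 4 works out three examples. All proofs are in the Supplementary Materials at the end. The paper is theoretical and reports no numerical study.

## 2. Model and Methods

### 2.1 Model

Consider independent copies of

$$Y^*=m(X)+\xi,\qquad Y=\max(Y^*,0). \tag{2.1}$$

The covariate $X$ takes values in any measurable space and includes a group label $Z\in\{0,1\}$. Only $(Z,Y)$ needs to be observed. We call $m$ the link. Let $F$ be the law of $\xi$, and let $S(t)=P(\xi>t)$.

**Assumption A.1.** The error $\xi$ is independent of $X$.

**Assumption A.2.** The link is measurable, and $0\le m\le B$ for a given $B>0$.

A constant can be moved from $m$ to $\xi$, so A.2 only bounds the oscillation of $m$. It does not restrict the censoring proportion. Raising the detection limit by $c$ amounts to replacing $F$ by the law $F_c$ of $\xi-c$.

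The target is

$$\theta=E\{m(X)\mid Z=1\}-E\{m(X)\mid Z=0\}.$$

If $E|\xi|<\infty$, this is the difference between the group means of $Y^*$. We condition on the labels and write $n\ge2$ for the smaller group size.

Let $\mathcal P(J)$ denote the probability measures on an interval $J$, and put $\langle\nu\rangle=\int v\,d\nu(v)$. If $\mu_z$ is the law of $m(X)$ in group $z$, then $\theta=\langle\mu_1-\mu_0\rangle$, and $Y^*$ has law $P_z=F*\mu_z$ in that group.

### 2.2 A relation that survives censoring

Let $\mathcal I$ be the class of intervals that either lie in $(0,\infty)$ or contain $(-\infty,0]$. For $I\in\mathcal I$, the events $\{Y^*\in I\}$ and $\{Y\in I\}$ coincide. The class is closed under shifts to the right. For a function $H$ on $\mathcal I$ and $\pi\in\mathcal P[0,B]$, define

$$(H\star\pi)(I)=\int H(I+B-v)\,d\pi(v),\qquad I\in\mathcal I .$$

**Proposition 1.** *Under A.1–A.2, $P_1\star\mu_0=P_0\star\mu_1$ on $\mathcal I$.*

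The relation involves only observable probabilities, and $F$ does not appear in it. When $\mu_0$ and $\mu_1$ are point masses, it is the recensoring identity behind pairwise differencing (Honoré and Powell, 1994).

The relation need not determine $\mu_0$ and $\mu_1$, because a common convolution factor can be moved into $F$. However, if $(\pi_0,\pi_1)$ is another solution, then $F*(\mu_1*\pi_0-\mu_0*\pi_1)$ vanishes on a half-line. For the laws characterized in Theorem 2 this forces $\mu_1*\pi_0=\mu_0*\pi_1$, and hence $\langle\pi_1-\pi_0\rangle=\theta$.

### 2.3 Interval and estimator for $\theta$

Fix $\alpha\in(0,1/4]$ and put $\delta_n^2=4n^{-1}\log\{16(2n+1)^2/\alpha\}$.

**Step 1.** For $I\in\mathcal I$, let $\hat P_z(I)$ be the fraction of group $z$ with $Y\in I$. Set

$$L_z=\big(\hat P_z^{1/2}-\delta_n\big)_+^2,\qquad U_z=\big(\hat P_z^{1/2}+\delta_n\big)^2 .$$

**Step 2.** Call a pair $\pi_0,\pi_1\in\mathcal P[0,B]$ feasible if

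$$L_1\star\pi_0\le U_0\star\pi_1\quad\text{and}\quad L_0\star\pi_1\le U_1\star\pi_0\quad\text{on }\mathcal I. \tag{2.2}$$

**Step 3.** Let $\mathcal C_n$ be the closure of the set of values $\langle\pi_1-\pi_0\rangle$ over feasible pairs. Let $\hat\theta$ be its midpoint, or zero if it is empty.

The constraints and the objective are linear. Thus $\mathcal C_n$ is an interval whose endpoints are the values of two linear programs over measures. There is no bandwidth, and neither $m$ nor $F$ is estimated.

### 2.4 Interval for the level of the link

The level $\vartheta=E\,m(X)$ fixes the additive constant that is left in the link estimator of Huang et al. (2020). It is defined only after $F$ is centered. For this problem we take a single sample of size $n$ and replace A.2 by the following.

**Assumption A.2′.** The law $F$ is symmetric about zero, and $m_-\le m\le m_+$ for given constants $0<m_-<m_+$.

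Form $L$ and $U$ as in Step 1. Call $\pi\in\mathcal P[m_-,m_+]$ feasible if

$$\int L(I+v)\,d\pi(v)\le\int U(-I+v)\,d\pi(v) \tag{2.3}$$

for all $I=(t,\infty)$ and $I=(-\infty,t)$ with $|t|<m_-$. Let $\mathcal D_n$ be the closure of the set of feasible values of $\langle\pi\rangle$. For a point mass $\pi$, this is the symmetry used by Powell (1986).

## 3. Asymptotic Properties

Call $\rho_0,\rho_1\in\mathcal P[-B,B]$ *$\delta$-close* if

$$\big|\{F*\rho_1(I)\}^{1/2}-\{F*\rho_0(I)\}^{1/2}\big|\le\delta\quad\text{for all }I\in\mathcal I .$$

Let $w_n=w_n(F,B)$ be the supremum of $\langle\rho_1-\rho_0\rangle$ over $4\delta_n$-close pairs.

Our benchmark is the minimax error $R_n(F,J)$ when $F$ is **known**. It is the infimum of those $r$ for which some estimator $\tilde\theta$, possibly depending on $F$, satisfies $P(|\tilde\theta-\theta|>r)\le1/4$ for all $\mu_0,\mu_1\in\mathcal P(J)$. Throughout, $\ell_n=\log n/\log\log n$.

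**Theorem 1.** *Under A.1–A.2, the following hold for every $F$ and every $n\ge2$.*

*(i) With probability at least $1-\alpha$,*
$$\theta\in\mathcal C_n\subset[\theta-w_n,\theta+w_n].$$

*(ii) Let $t_n=\inf\{t\ge0:S(t)\le1/n\}$. For every $\eta>0$ there is $C=C(\alpha,B,\eta)$ such that*
$$w_n\le C\{(1+t_n)\log n\}^{1/2}\,R_n(F,[-B-\eta,B]).$$

The factor in (ii) is $O(\log n)$ for exponential or lighter tails. It is $n^{o(1)}$ whenever $\max(\xi,0)$ has all moments.

Say that $F$ has a *mean-periodic tail* if, for some nonzero finite signed measure $\nu$ of compact support, the function $S*\nu(y)=\int S(y-v)\,d\nu(v)$ vanishes for all large $y$.

**Theorem 2.** *The following are equivalent.*

*(a) The tail of $F$ is not mean-periodic.*

*(b) $w_n(F_c,B)\to0$ for every $B>0$ and every real $c$.*

*(c) $R_n(F_c,[0,B])\to0$ for every $B>0$ and every real $c$.*

*They hold if $Ee^{z\xi}=\infty$ for all $z>0$. They also hold if $\xi$ is unbounded above and $Ee^{z\xi}<\infty$ for all $z>0$.*

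Among errors unbounded above, then, failure is confined to laws with some but not all exponential moments. For rates we use the next condition, which concerns only the size of the tail and allows discrete laws.

**Assumption A.3.** One of the following holds.

(i) For some $\gamma>1$ and $c_1,c_2>0$, we have $c_1t^\gamma\le-\log S(t)\le c_2t^\gamma$ for all large $t$.

(ii) $S$ is regularly varying at infinity with a negative index.

**Theorem 3.** *Fix $F$ and $B$. Under A.3(i), $w_n\le n^{-1/2}e^{C\ell_n}$ for some $C$ and all large $n$. Under A.3(ii), $w_n\le n^{-1/2+o(1)}$.*

**Theorem 4.** *Let $F$ be any nondegenerate normal law, and fix $B>0$. Then both $w_n$ and $R_n(F,[0,B])$ are of the form*

$$n^{-1/2}\,3^{(1+o(1))\log n/\log\log n}.$$

The constant 3 does not depend on the detection limit, the error variance or $B$. It arises from the Green function of one lobe of a lemniscate.

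**Theorem 5.** *Assume A.1 and A.2′.*

*(i) For every symmetric $F$, $P(\vartheta\in\mathcal D_n)\ge1-\alpha$.*

*(ii) If $F=N(0,\sigma^2)$, then $\mathcal D_n$ has length at most $n^{-1/4+o(1)}$ with probability at least $1-\alpha$, uniformly in the link.*

*(iii) Fix $\sigma,\eta>0$. Take any intervals that cover $\vartheta$ with probability at least $1-\alpha$ whenever A.1 and A.2′ hold. For $F=N(0,\sigma^2)$ and some sequence of laws of $m(X)$, their length exceeds $n^{-1/4-\eta}$ with probability at least $1-2\alpha-o(1)$.*

*(iv) If $F=N(0,\sigma^2)$ is known, length $n^{-1/2+o(1)}$ is attainable.*

Part (iii) concerns arbitrary bounded links. It does not rule out faster rates for smooth ones.

The two-group problem also yields regression coefficients.

**Corollary 1.** *Assume A.1–A.3. Let $W$ be an observed bounded subvector of $X$, of fixed dimension and with nonsingular covariance. From $n$ copies of $(W,Y)$, and without knowing $F$, the latent least-squares slope $\operatorname{Var}(W)^{-1}\operatorname{Cov}\{W,m(X)\}$ can be estimated with error $O_p(n^{-1/2+\eta})$ for every $\eta>0$.*

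This covers $\beta$ in the Tobit model $Y^*=W^\top\beta+V+\xi$, where $\xi$ is independent of $(W,V)$ and the unobserved $V$ is bounded and uncorrelated with $W$. The conditional variance and skewness of $V$ may depend on $W$ in any way.

**Remark 1.** The bound $B$ need not be known. The upper bounds in Theorems 3 and 4 are proved uniformly for $B\le\log\log n$. They therefore hold for the procedure run with $B=\log\log n$, whose coverage is guaranteed once this number exceeds the true range.

**Remark 2.** Observing $X$ does not evade the lower bounds if its law is atomless in each group. Cut the covariate space of a group into $K$ cells of equal probability, and give $m$ independent values with law $\mu$ on the cells. As $K\to\infty$, the mean of $m(X)$ tends in probability to $\langle\mu\rangle$. The sample converges in total variation to one in which the responses are generated by $\mu$ and are independent of the covariates. Each two-point argument below then applies.

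## 4. Examples

**Example 4.1 (normal and Student errors).** Both satisfy A.3. The same interval has length at most $n^{-1/2+o(1)}$ in both cases, even if 90% of each group is censored.

**Example 4.2 (Laplace errors).** Let $S(t)=\frac12e^{-(t+c)}$ for $t\ge-c$, with $c\ge B$. Then $P_z(y,\infty)=\frac12e^{-(y+c)}\int e^v\,d\mu_z(v)$ for $y\ge0$. The data depend on $\mu_z$ only through one exponential moment, so $\theta$ is not identified from $(Z,Y)$. Normal and Laplace errors behave alike in the simulations of Huang et al. (2020). With a rough link and heavy censoring they are at opposite extremes.

**Example 4.3 (logistic errors).** Let $S(t)=1/(1+e^{t+c})$. For large $y$,

$$S*\nu(y)=\sum_{i\ge1}(-1)^{i-1}e^{-i(y+c)}\int e^{iv}\,d\nu(v).$$

If this vanishes on a half-line, all the integrals vanish, and $\nu=0$ by the Weierstrass theorem. So $\mathcal C_n$ shrinks to a point.

The rate can still be far from parametric. Let $c\ge B+1$, so that the series is valid for all $y\ge0$ when $\nu$ is carried by $[0,B]$. Give $\nu$ the mass $2^{-k}(-1)^l\binom{k+1}{l}$ at the point $\log\{1+l(e^B-1)/(k+1)\}$, for $0\le l\le k+1$. Then $\nu$ is a difference of two probability measures, and it annihilates $e^{iv}$ for $0\le i\le k$. The two laws of $Y$ are within $8e^{-k(c-B)}$ in $L^1$. The mean value theorem for finite differences gives $|\langle\nu\rangle|\ge e^{-C_B(k+1)}$, with $C_B$ depending only on $B$. By (P2) below, $R_n(F,[0,B])$ is at least a constant times $n^{-C_B/(c-B)}$. The exponent tends to zero as the limit rises.

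## Supplementary Materials

### S0. Preliminaries

The constant $C$ may change from line to line. We write $\|\nu\|$ for the total variation norm, and $d_H^2=\int(\sqrt p-\sqrt q)^2$ for the squared Hellinger distance. Recall that

$$d_H^2\le\int\frac{(p-q)^2}{p+q}\le2d_H^2. \tag{S.1}$$

**(P1)** Let $J$ be a nondegenerate compact interval and $k\ge1$. A polynomial $Q=\sum_{i\le k}q_iv^i$ satisfies $\sum|q_i|\le C_J^k\max_J|Q|$, as one sees by expanding in Chebyshev polynomials. By the Hahn–Banach theorem, any real $s_0,\dots,s_k$ are therefore the moments of a signed measure $\nu$ on $J$ with $\|\nu\|\le C_J^k\max|s_i|$.

**(P2)** If $\rho_0,\rho_1\in\mathcal P(J)$ generate laws of $Y$ with $d_H^2\le1/(16n)$, then $R_n(F,J)\ge|\langle\rho_1-\rho_0\rangle|/2$. Indeed, use $\rho_0$ or $\rho_1$ in the smaller group and hold the other group fixed. The two samples are at total variation distance at most $(nd_H^2)^{1/2}\le1/4$, so no test has both error probabilities at most $1/4$.

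**(P3)** Let $\nu=\rho_1-\rho_0$ with $\rho_z\in\mathcal P(J)$. Put

$$s_i=\int v^i\,d\nu,\qquad N(v)=\nu(v,\infty),\qquad G(y)=S*\nu(y)=E\,N(y-\xi).$$

Then $N$ vanishes off $J$, $|N|\le1$, and

$$N_i:=\int v^iN(v)\,dv=\frac{s_{i+1}}{i+1},\qquad\langle\nu\rangle=N_0=\int G .$$

If the pair is $\delta$-close, then $|G(y)|\le2\delta\,S(y-B)^{1/2}$ for $y\ge0$. Hence every $C^1$ function $g$ with compact support in $[0,\infty)$ satisfies

$$\Big|E\int g(\xi+v)\,d\nu(v)\Big|=\Big|\int g'G\Big|\le2\delta\|g'\|_1. \tag{S.2}$$

### S1. Proofs of Proposition 1 and Theorem 1

Both sides in Proposition 1 equal $F*\mu_0*\mu_1(I+B)$.

*Part (i).* We use the relative Vapnik–Chervonenkis inequalities (Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1). For a sample of size $n$ and suprema over intervals, each of

$$\sup\,(P-\hat P)/P^{1/2}\quad\text{and}\quad\sup\,(\hat P-P)/\hat P^{1/2}$$

exceeds $t$ with probability at most $4(2n+1)^2e^{-nt^2/4}$. Since $\delta_n$ decreases in $n$, with probability at least $1-\alpha$ we have $|\hat P_z^{1/2}-P_z^{1/2}|\le\delta_n$ on $\mathcal I$ for both groups. On this event,

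$$L_z\le P_z\le U_z,\qquad U_z^{1/2}-2\delta_n\le P_z^{1/2}\le L_z^{1/2}+2\delta_n. \tag{S.3}$$

By Proposition 1 the pair $(\mu_0,\mu_1)$ is feasible, so $\theta\in\mathcal C_n$.

Let $(\pi_0,\pi_1)$ be feasible. Let $\rho_1$ and $\rho_0$ be $\mu_1*\pi_0$ and $\mu_0*\pi_1$, shifted left by $B$. They belong to $\mathcal P[-B,B]$. On $\mathcal I$ we have $F*\rho_1=P_1\star\pi_0$ and $F*\rho_0=P_0\star\pi_1$. Minkowski's inequality, (S.3) and (2.2) give

$$(P_1\star\pi_0)^{1/2}\le(L_1\star\pi_0)^{1/2}+2\delta_n\le(U_0\star\pi_1)^{1/2}+2\delta_n\le(P_0\star\pi_1)^{1/2}+4\delta_n .$$

The same holds with the groups exchanged, so the pair is $4\delta_n$-close. Since $\langle\rho_1-\rho_0\rangle=\theta-\langle\pi_1-\pi_0\rangle$, part (i) follows.

*Part (ii).* Take a $\delta$-close pair with $\delta=4\delta_n$. Convolve both measures with the uniform law on $[-\eta,0]$, obtaining $\rho_0',\rho_1'$ with the same difference of means. The law of $Y$ generated by $\rho_z'$ has density $\eta^{-1}F*\rho_z(y,y+\eta]$ at $y>0$. Its atom at zero is $\eta^{-1}\int_0^\eta F*\rho_z(-\infty,u]\,du$. Its mass above $t_n+B$ is at most $1/n$. Using Minkowski's inequality for the atom,

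$$d_H^2\le\delta^2\{1+(t_n+B)/\eta\}+2/n\le C_1(1+t_n)(\log n)/n,$$

where $C_1=C_1(\alpha,B,\eta)\ge1$.

Put $\lambda=\{32C_1(1+t_n)\log n\}^{-1/2}$ and $\rho_\pm=\frac12(\rho_0'+\rho_1')\pm\frac\lambda2(\rho_1'-\rho_0')$. By (S.1), the laws generated by $\rho_\pm$ have squared Hellinger distance at most $2\lambda^2d_H^2\le1/(16n)$. Then (P2) gives $R_n(F,[-B-\eta,B])\ge\lambda\langle\rho_1-\rho_0\rangle/2$. Take the supremum over pairs. ∎

### S2. Proof of Theorem 2

*(a) implies (b).* Property (a) is invariant under shifts, so take $c=0$. Suppose $w_n\not\to0$. Along a subsequence there are $4\delta_n$-close pairs converging weakly to $\rho_0,\rho_1$ with different means. Then $S*\rho_1=S*\rho_0$ at their common continuity points in $(0,\infty)$, and hence on all of $(0,\infty)$ by right-continuity. This contradicts (a).

*(b) implies (c).* This follows from Theorem 1(i).

*(c) implies (a).* Suppose $\nu\ne0$ has compact support and $S*\nu$ vanishes on a right half-line. If $\nu$ has total mass zero, replace it by the measure with density $N(v)=\nu(v,\infty)$. This is nonzero and compactly supported, and $S*N(y)=\int_y^\infty S*\nu$ vanishes on the same half-line. The replacement divides the entire function $\hat\nu(z)=\int e^{zv}d\nu(v)$ by $z$. After finitely many steps the total mass is nonzero.

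Now subtract from $\nu$ its translate by one. The result has mass zero and a nonzero first moment, and it still annihilates the tail. After scaling and translation it equals $\rho_1-\rho_0$, with $\rho_z\in\mathcal P[0,B]$ for some $B$. For large $c$ these measures generate the same law of $Y$ under $F_c$. By (P2), (c) fails.

*The sufficient conditions.* Suppose the tail is mean-periodic. By translation, we may assume that $\nu\ne0$ is carried by $[-b,0]$ and that $S*\nu=0$ on $[\tau,\infty)$. Put $\Lambda(z)=\int_\tau^\infty e^{zt}S(t)\,dt$. For $\operatorname{Re}z<0$, integrating $e^{zy}S*\nu(y)$ over $y\ge\tau$ gives

$$\hat\nu(z)\Lambda(z)=\int e^{zv}\int_\tau^{\tau-v}e^{zt}S(t)\,dt\,d\nu(v).$$

Thus $\Lambda$ extends to a quotient of entire functions of exponential type.

If $Ee^{z\xi}=\infty$ for all $z>0$, the abscissa of convergence of $\Lambda$ is zero. The abscissa of the Laplace transform of a nonnegative function is a singular point (Widder, 1941, Chapter II). So $\Lambda$ has a pole at zero. But $S(t)\to0$ implies $z\Lambda(z)\to0$ as $z\uparrow0$, a contradiction.

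If $Ee^{z\xi}<\infty$ for all $z>0$, then $\Lambda$ is entire. An entire quotient of functions of exponential type has exponential type (Levin, 1996, Lecture 2). Since $\Lambda(z)\ge S(t)e^{z(t-1)}$ for $z>0$ and $t\ge\tau+1$, we get $S(t)=0$ for large $t$. So $\xi$ is bounded above. ∎

### S3. Proofs of Theorem 3 and Corollary 1

Take a $\delta$-close pair, with $\delta=4\delta_n$ and $B\le\log\log n$, and use the notation of (P3). Constants depend neither on the pair nor on $B$.

*Light tails.* By A.3(i), $K(z)=\log Ee^{z\xi}$ lies between positive multiples of $z^{\gamma/(\gamma-1)}$ for large $z$. For a large integer $k$, put $z_0=(Ak)^{1-1/\gamma}$, where the constant $A$ is chosen below. Let

$$Q(z)=\sum_{i<k}s_iz^i/i!,\qquad M=\max_{[z_0,2z_0]}|Q|,$$

and let $z$ be a point where the maximum is attained. Applying (P1) to $u\mapsto Q(3z_0u)$ on $[1/3,2/3]$ gives

$$\sum_{i<k}|s_i|(3z_0)^i/i!\le C_0^kM, \tag{S.4}$$

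with an absolute constant $C_0$.

Put $T_0=2(k+1)/z_0$ and $T_1=K(2z)/z$. For large $A$ we have $T_1>T_0$. Let $\chi$ be the indicator of $[0,T_1]$ convolved $k+1$ times with the uniform density on $[0,2/z_0]$. Then $\chi$ is $C^k$, vanishes off $[0,T_0+T_1]$, and equals one on $[T_0,T_1]$. Also $0\le\chi\le1$ and $|\chi^{(i)}|\le z_0^i$ for $i\le k$.

Set $g=\chi e^{zt}$ and $\bar g=(1-\chi)e^{zt}$. Their $i$th derivatives are bounded by $(3z_0)^ie^{zt}$. With $\partial=d/dt$ we have $Q(\partial)e^{zt}=Q(z)e^{zt}$, so

$$Me^{K(z)}\le|E\,Q(\partial)g(\xi)|+|E\,Q(\partial)\bar g(\xi)|. \tag{S.5}$$

The function $\bar g$ vanishes on $[T_0,T_1]$. By (S.4), the last term is at most

$$C_0^kM\{e^{zT_0}+e^{K(2z)-zT_1}\}\le C_0^kM(e^{4k+4}+1).$$

Since $K(z)$ is at least a fixed multiple of $Ak$, we can fix $A$ so large that this is at most $\frac12Me^{K(z)}$. The term is then absorbed in the left side of (S.5).

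With $A$ fixed, $z(T_0+T_1)\le Ck$. Hence $\|g'\|_1\le C^k$ and $\|g^{(k)}\|_\infty\le(Cz_0)^k$. By Taylor's theorem, $Q(\partial)g(t)$ differs from $\int g(t+v)\,d\nu(v)$ by at most $2B^k\|g^{(k)}\|_\infty/k!$. Combining this with (S.2), (S.4) and (S.5),

$$|\langle\nu\rangle|=|s_1|\le C_0^kM\le C^k\{\delta+(Bk^{-1/\gamma})^k\}.$$

For $k=\lceil\gamma\ell_n\rceil$, the second term in braces is at most $n^{-1+o(1)}$. This proves the first claim.

*Regularly varying tails.* Let $-\kappa$ be the index, and fix an integer $j\ge1$. For $1\le i\le j$, the functional $g\mapsto\int g^{(i)}(t)\,\kappa t^{-\kappa-1}dt$ on $C_c^\infty(1,2)$ is a nonzero multiple of $\int g(t)\,t^{-\kappa-1-i}dt$. These functionals are linearly independent, so we may choose dual functions $g_1,\dots,g_j$.

By regular variation, the matrix with entries $E\,g_l^{(i)}(\xi/T)/S(T)$ tends to the identity as $T\to\infty$. For large $T$, some combination $g$ of the $g_l$, with bounded coefficients, therefore satisfies

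$$E\,g'(\xi/T)=S(T),\qquad E\,g^{(i)}(\xi/T)=0\quad(2\le i\le j).$$

If $T\ge2B$, then $S(T-B)\le CS(T)$. Since $s_0=0$, Taylor's theorem gives

$$E\int g\{(\xi+v)/T\}\,d\nu(v)=s_1S(T)/T+O\{(B/T)^{j+1}S(T)\}.$$

The left side is $O(\delta)$ by (S.2), and $S(T)\ge T^{-\kappa-1}$ for large $T$. Thus

$$|s_1|\le C_j(\delta T^{\kappa+2}+B^{j+1}T^{-j}).$$

Taking $T=\delta^{-1/j}$ gives $w_n\le\delta^{1-(\kappa+2)/j-o(1)}$. Since $j$ is arbitrary, the second claim follows.

*Corollary 1.* Rescale a coordinate $W_l$ to lie in $[0,1]$. Generate a label $Z$ with $P(Z=1\mid X,\xi)=W_l$ and append it to $X$. Then A.1 still holds, and

$$\operatorname{Cov}\{W_l,m(X)\}=\operatorname{Cov}\{Z,m(X)\}=\operatorname{Var}(Z)\,\theta .$$

Both groups have size proportional to $n$ with probability tending to one. Use $\hat\theta$ with $\alpha=1/n$, which changes $\delta_n$ by a bounded factor. Estimate $\operatorname{Var}(Z)$ and $\operatorname{Var}(W)$ by their sample versions. ∎

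### S4. Proof of Theorem 4

Let $\varphi$ be the standard normal density. Write $\|Q\|_\varphi^2=\int Q^2\varphi$ and $\|Q\|_+^2=\int_0^\infty Q^2\varphi$.

**Lemma 1.** *(i) Uniformly over polynomials $Q$ of degree at most $k$,*
$$\Big|\int Q\varphi\Big|\le3^{k+o(k)}\|Q\|_+ .$$

*(ii) There are real polynomials $Q_k$ of degree at most $k$ with*
$$\Big|\int Q_k\varphi\Big|=3^{k+o(k)},\qquad\int_0^\infty Q_k^2(x)\,\varphi(x)\,\frac{dx}x\le C,\qquad\|Q_k\|_\varphi\le C^k .$$

*Proof.* Put $A(\lambda)=\int_0^\infty Q(\lambda x)\varphi(x)\,dx$. The map $Q\mapsto A$ multiplies the $i$th coefficient by $\int_0^\infty x^i\varphi>0$. It is therefore a bijection of the polynomials of degree at most $k$, and $\int Q\varphi=A(1)+A(-1)$. A change of variable for $\lambda>0$, followed by analytic continuation, gives

$$\lambda A(\lambda)=(2\pi)^{-1/2}\int_0^\infty Q(x)\,e^{-x^2/(2\lambda^2)}dx,\qquad|\arg\lambda|<\pi/4. \tag{S.6}$$

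Let $\Gamma=\{\lambda:|\lambda^2-1|\le1,\ \operatorname{Re}\lambda\ge0\}$. Its nonzero points are those with $\operatorname{Re}\lambda>0$ and $\operatorname{Re}\lambda^{-2}\ge1/2$. Let $g_\Gamma$ be the Green function of its complement, with pole at infinity. We claim that

$$g_\Gamma(-1)=\log3. \tag{S.7}$$

The map $\zeta=1/\lambda$ sends the complement of $\Gamma$ in the Riemann sphere onto

$$\Omega=\mathbb C\setminus\{\zeta:\operatorname{Re}\zeta^2\ge1/2,\ \operatorname{Re}\zeta>0\}.$$

On the strip $|\operatorname{Re}\omega|<3\pi/4$, the map $\zeta=-\cos\omega$ is onto $\Omega$, and the map $u=\cos(2\omega/3)$ is onto the right half-plane. Each identifies exactly the points $\omega$ and $-\omega$. So $\zeta\mapsto u$ is a conformal bijection. The point $\lambda=\infty$ corresponds to $\omega=\pi/2$ and $u=1/2$. The point $\lambda=-1$ corresponds to $\omega=0$ and $u=1$. The Green function of the half-plane with pole at $1/2$ is $\log|(u+\frac12)/(u-\frac12)|$, which proves (S.7).

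We use the Bernstein–Walsh lemma (Ransford, 1995, Theorem 5.5.7). A polynomial $q$ of degree at most $k$ satisfies $|q(\lambda)|\le e^{kg_\Gamma(\lambda)}\max_\Gamma|q|$ off $\Gamma$. At any fixed point off $\Gamma$, Fekete polynomials attain this bound up to a factor $e^{o(k)}$.

(i) Fix $0<r<1$. On $r\Gamma\setminus\{0\}$ we have $\operatorname{Re}\lambda^{-2}\ge1/(2r^2)$. By (S.6) and the Cauchy–Schwarz inequality, $|\lambda A(\lambda)|\le C_r\|Q\|_+$ on $r\Gamma$. Hence

$$|A(-1)|\le C_r\,e^{(k+1)g_\Gamma(-1/r)}\|Q\|_+ .$$

Also $|A(1)|\le\|Q\|_+$. Let $r\uparrow1$ and use (S.7).

(ii) Take $q$ of degree at most $k-1$ with $\max_\Gamma|q|\le1$ and $q(-1)=3^{k+o(k)}$. Averaging $q(\lambda)$ with $\overline{q(\bar\lambda)}$ makes its coefficients real. Let $Q_k$ correspond to $A=\lambda q$. Since $1\in\Gamma$, the first property holds.

We have $Q_k(0)=0$. With $t=x^2/2$, formula (S.6) says that $(2\pi)^{1/2}\lambda A(\lambda)$ is the Laplace transform in $t$ of $Q_k(x)/x$, evaluated at $\lambda^{-2}$. On the line $\lambda^{-2}=\frac12+iy$ we have $\lambda\in\Gamma$, so $|\lambda A(\lambda)|^2\le|\lambda|^4$. Plancherel's theorem gives

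$$\int_0^\infty Q_k^2(x)\,e^{-x^2/2}\,\frac{dx}x=\int|\lambda A(\lambda)|^2\,dy\le\int\frac{dy}{1/4+y^2}=2\pi .$$

Finally, $[0,1]\subset\Gamma$, so by (P1) the coefficients of $A$ have absolute sum at most $C^k$. Since $\|x^i\|_\varphi\le C^{i+1}\int_0^\infty x^i\varphi$, we get $\|Q_k\|_\varphi\le C^k$. ∎

We turn to the theorem. Divide the response by the standard deviation and move the mean of $\xi$ into the link. Then $\xi\sim N(0,1)$, the limit is still zero, and the mixing measures are carried by an interval $J\subset[-b,b]$ with $b\ge1$. In the notation of (P3), $G=\varphi\Psi$, where

$$\Psi(y)=\int e^{yv-v^2/2}N(v)\,dv=\sum_{i\ge0}N_iH_i(y)/i!. \tag{S.8}$$

Here $H_i$ are the Hermite polynomials, with $\|H_i\|_\varphi^2=i!$ and $(\varphi H_i)'=-\varphi H_{i+1}$. Put $T=2(\log n)^{1/2}$ and fix $\eta\in(0,1)$. Note that $k\sim a\ell_n$ implies $k!=n^{a+o(1)}$.

*Upper bound.* We allow $b=O(\log\log n)$, so that $bT=o(\ell_n)$. Take a $\delta$-close pair with $\delta=4\delta_n$. For $y\ge0$,

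$$|G(y)|\le\min\{2\delta S(y-b)^{1/2},\,S(y-b)\},\qquad S(y-b)\le e^{-y^2/2+by}.$$

Splitting the integral at $T$,

$$\|\Psi\|_+^2=\int_0^\infty\frac{G^2}\varphi\le C\delta^2Te^{bT}+C\int_T^\infty e^{-y^2/2+2by}dy\le n^{-1}e^{o(\ell_n)} .$$

Let $Q$ be the series (S.8) truncated at degree $k=\lceil(1+\eta)\ell_n\rceil$. Since $|N_i|\le2b^{i+1}$,

$$\|\Psi-Q\|_\varphi^2\le4b^{2k+4}e^{b^2}/(k+1)!\le n^{-1-\eta+o(1)} .$$

Now $\langle\nu\rangle=N_0=\int Q\varphi$. Lemma 1(i) gives $w_n\le n^{-1/2}3^{(1+\eta+o(1))\ell_n}$.

*Lower bound.* Now $J$ is the fixed image of $[0,B]$. Put $k=\lfloor(1-\eta)\ell_n\rfloor$ and $\varepsilon=n^{-1/2}e^{-\eta k}$. Write the polynomial of Lemma 1(ii) as $Q_k=\sum_{i\le k}a_iH_i/i!$, so that $|a_i|\le C^k(k!)^{1/2}$.

By (P1), there is a signed measure $\nu$ on $J$, of mass zero, with

$$N_i=\varepsilon a_i\quad(i\le k),\qquad N_i=0\quad(k<i\le2k),\qquad\|\nu\|\le\varepsilon C^k(k!)^{1/2}\to0 .$$

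Complete $\nu^+$ and $\nu^-$ to probability measures $\rho_1$ and $\rho_0$ by adding the same atom at a fixed point $v_0\in J$. Then

$$|\langle\rho_1-\rho_0\rangle|=\varepsilon|a_0|=\varepsilon\,3^{k+o(k)} .$$

It remains to show that the two laws of $Y$ are close. The latent densities differ by

$$-G'=\varphi\{\varepsilon(yQ_k-Q_k')+r\},\qquad r=\sum_{i>2k}N_iH_{i+1}/i! .$$

Since $|N_i|\le\|\nu\|b^{i+1}$, we have $\|r\|_\varphi^2\le\varepsilon^2C^kk!/(2k)!\le\varepsilon^2$ for large $n$.

The Markov and Nikolskii inequalities on a unit interval give

$$Q_k(y)^2+Q_k'(y)^2\le Ck^6\int_y^{y+1}Q_k^2 .$$

For $0\le y\le T$, Lemma 1(ii) bounds the last integral by $C(T+1)e^{T+1}/\varphi(y)$. As $T=o(k)$, we conclude that

$$\int_0^T G'^2/\varphi\le\varepsilon^2e^{o(k)} .$$

On $[0,T]$ both latent densities are at least $\frac12\varphi(y-v_0)\ge\varphi(y)e^{-o(k)}$. Above $T$ each law has mass at most $S(T-b)=n^{-2+o(1)}$. The two atoms of $Y$ at zero are bounded below by a positive constant, and they differ by

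$$|G(0)|\le\int_0^T|G'|+S(T-b)\le\varepsilon e^{o(k)} .$$

By (S.1), $d_H^2\le\varepsilon^2e^{o(k)}+n^{-2+o(1)}=o(1/n)$. So (P2) gives

$$R_n(F,[0,B])\ge n^{-1/2}e^{-\eta k}3^{k+o(k)} .$$

Theorem 1(i) gives $R_n(F,[0,B])\le w_n$. Letting $\eta\downarrow0$ in the two bounds completes the proof. ∎

### S5. Proof of Theorem 5

Let $\mu$ be the law of $m(X)$, put $P=F*\mu$, and let $\check\pi$ denote the reflection of $\pi$ about zero. The one-sample version of (S.3) holds with probability at least $1-\alpha$. We work on this event in parts (i), (ii) and (iv).

*Part (i).* All shifted intervals in (2.3) belong to $\mathcal I$, and $\int P(I+v)\,d\pi(v)=F*\mu*\check\pi(I)$. For $\pi=\mu$ this law is symmetric. So $\mu$ is feasible.

*Part (ii).* Rescale so that $\sigma=1$. For feasible $\pi$, put $\rho=\mu*\check\pi$ and $\nu=\rho-\check\rho$. Then $\langle\nu\rangle=2(\vartheta-\langle\pi\rangle)$. By symmetry of $F$ we have $F*\rho(-I)=F*\check\rho(I)$. The Minkowski argument of S1 therefore gives $|G(t)|\le8\delta_n$ for $|t|<m_-$.

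Expand the function (S.8) in powers, as $\Psi(y)=\sum_i b_iy^i$. Its integral form shows that $|b_i|\le C^{i+1}/i!$. On $|y|\le m_-/2$ we have $|\Psi|\le C\delta_n$, so its Taylor polynomial of degree $k$ is bounded there by $C\delta_n+C^k/k!$. By (P1),

$$\sum_{i\le k}|b_i|\le C^k(\delta_n+1/k!).$$

Since $E|\xi|^i\le(i!)^{1/2}$,

$$|\langle\nu\rangle|=\Big|\int\Psi\varphi\Big|\le\sum_i|b_i|(i!)^{1/2}\le C^k\{\delta_n(k!)^{1/2}+(k!)^{-1/2}\}.$$

For $k=\lceil\ell_n/2\rceil$ this is $n^{-1/4+o(1)}$.

*Part (iii).* Again take $\sigma=1$. Let $v_0$ and $h$ be the midpoint and half-length of $[m_-,m_+]$. Let $k$ be even, with $k\sim(\frac12+\eta)\ell_n$. Put

$$\psi(v)=(h^2-v^2)_+^{k+2},\qquad N(v)=\frac{e^{v^2/2}\psi^{(k)}(v)}{C_1^kk!}.$$

By Cauchy's estimates for the polynomial $(h^2-v^2)^{k+2}$, we can choose $C_1$ so that $|N'|\le1/(4h)$. Let $\nu$ have density $-N'$. Integrating by parts in (S.8),

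$$\Psi(y)=\frac{y^k}{C_1^kk!}\int\cosh(yv)\,\psi(v)\,dv .$$

Thus $G=\varphi\Psi$ is even, $G(0)=0$, and $|G|+|G'|\le C^k/k!$ on $[-v_0,v_0]$. Since $\int\psi\ge C^{-k}$ and $E\xi^k\ge(k!/k)^{1/2}$,

$$\langle\nu\rangle=\int\Psi\varphi\ge C^{-k}(k!)^{-1/2}=n^{-1/4-\eta/2+o(1)} .$$

Let $\upsilon$ be the uniform law on $[-h,h]$. We compare two models.

In the first, $F=N(0,1)$ and $m(X)-v_0$ has law $\upsilon+\nu$. Then $Y^*-v_0$ has density $p=\varphi*\upsilon-G'\ge\frac12\varphi*\upsilon$. The level is $v_0+\langle\nu\rangle$.

In the second, $m\equiv v_0$ and the error has the symmetric density $p(|t|)$. This is a probability density because $\int_0^\infty p=\frac12+G(0)=\frac12$. The level is $v_0$.

The two laws of $Y$ agree above $v_0$. On $(0,v_0)$ their densities differ by $2|G'(y-v_0)|$, and their atoms at zero differ by $2|G(v_0)|$. These densities and atoms are bounded below by a positive constant. Hence $d_H^2\le C^k/(k!)^2=o(1/n)$.

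Under the first model, a valid interval therefore contains both levels with probability at least $1-2\alpha-o(1)$. Its length is then at least $\langle\nu\rangle$, which exceeds $n^{-1/4-\eta}$ for large $n$.

*Part (iv).* Take the range of $\langle\pi\rangle$ over those $\pi\in\mathcal P[m_-,m_+]$ with $L\le F*\pi\le U$ on $\mathcal I$. This set of measures contains $\mu$, and each member is $2\delta_n$-close to $\mu$. The length is at most $2w_n(F,m_+)$, and Theorem 4 applies. ∎
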